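\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dS}{\mathrm{d}_{\mathrm{S}}}
\newcommand{\dHam}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\dA}{\mathrm{d}_{\bA}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Sample Complexity Bound for 1-bit Compressive Sensing with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

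\begin{abstract}
In 1-bit compressive sensing with a generative prior, the unknown signal is a unit vector in the image of a $k$-dimensional ball of radius $r$ under an $L$-Lipschitz map, and only the signs of its linear measurements are observed. Liu, Gomes, Tiwari, and Scarlett proved that with $O\big(\frac{k}{\epsilon}\log\frac{Lr}{\epsilon^2}\big)$ Gaussian measurements, with high probability, all pairs of $\epsilon$-separated signals differ in an $\Omega(\epsilon)$ fraction of their signs. We give a short proof of this theorem, with explicit constants, that uses no chaining, margin estimates, or random matrix bounds. The key observation is that, by Slepian's lemma, a contracted copy of the $k$-dimensional sphere has on average no more sign patterns than the sphere itself. A standard symmetrization then completes the proof, and yields the binary $\epsilon$-stable embedding theorem of the same authors at no extra cost.
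\end{abstract}

\section{Introduction}

Compressive sensing (CS) exploits the structure of a signal to estimate it from few measurements. In {\em 1-bit} CS \cite{BB08}, a measurement only reveals on which side of a hyperplane the signal lies. Recovery is then a geometric question: How many random hyperplanes are needed to separate every two admissible signals that are far apart?

Following Bora {\em et al.}~\cite{Bor17}, it has become common to take the admissible signals to be the range of a Lipschitz {\em generative model}. For such models, Liu, Gomes, Tiwari, and Scarlett \cite{LGTS20} answered the above question up to a logarithmic factor. Their bound does not depend on the ambient dimension, and this is the source of the difficulty. The sign function is discontinuous, so after rounding signals to a net, one must show that no rounding error can flip many signs, even though the errors may span the entire space.

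In this paper, we prove their theorem without rounding the signals. We instead count the sign patterns that the model produces, and take the union bound over the patterns themselves.

\subsection{Related Work}

{\bf Proofs based on nets and margins:} Binary stable embeddings of sparse vectors were studied in \cite{JLBB13}, and a net argument based on separation with a margin was given in \cite{PV13}. Oymak and Recht \cite{OR15} treat general sets in terms of covering numbers and local Gaussian widths. They compare the smallest measurements of each net point with the largest measurements of the rounding error, controlling the latter by Gaussian comparison and concentration. To apply their result to a generative model, one must also bound its local width. Later guarantees include uniform recovery from nonlinear measurements at the rate $k/\epsilon^2$ up to logarithms \cite{CSNL23}, and recovery of a random signal by posterior sampling \cite{MWL26}. Neither gives the theorem considered here.

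The closest work is \cite{LGTS20} itself, which combines the margin argument of \cite{PV13} with the chaining of \cite{Bor17}. The two proofs compare as follows:
\begin{itemize}
\item In \cite{LGTS20}, a chain of about $\log n$ nets is built, with a norm concentration bound at each level and a spectral norm bound for the remainder. We split the latent ball once, into pieces whose size does not depend on $\epsilon$ or $n$, and have no approximation error to control.
\item In \cite{LGTS20}, one counts the rows that separate net points with a margin, and subtracts those on which the rounding error is large. These steps are absent from our proof.
\item In \cite{LGTS20}, the guarantee for nearby signals needs a second margin lemma, and the stable embedding needs a further net argument. We obtain all three results from one inequality.
\end{itemize}

{\bf Proofs based on counting:} Bounding uniform deviations by the expected number of patterns on a doubled sample is due to Vapnik and Chervonenkis \cite{VC71}. We use the known ``offset'' form of their symmetrization; see \cite{LRS15,ZH18}. For sparse vectors, VC dimension gives short proofs of 1-bit guarantees \cite{BL15,Spe16,AV19}, but for Lipschitz models this dimension can be as large as $n-1$ (Remark~\ref{rem:vc}). Tachella and Jacques \cite{TJ23} bound the number of Gaussian sign patterns by $(m\sqrt n/k)^{O(k)}$ under the weaker assumption of box-counting dimension below $k$. We need a count that is free of $n$.

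{\bf Gaussian comparison:} Our count uses Slepian's lemma \cite{Sle62} one row at a time. The resulting comparison is also a special case of Gordon's inequality \cite{Gor85}; see \cite{AL14} for a treatment of these inequalities as geometric monotonicity properties. The step that we believe to be new is their use to count the sign patterns of a generative model (Lemma~\ref{lem:count}).

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:noiseless}, we prove the main upper bound \cite[Thm.~1]{LGTS20}, with the same order of sample complexity and the same order of exponent in the failure probability.
\item In Section~\ref{sec:embed}, we read off the guarantee for nearby signals \cite[Cor.~2]{LGTS20} and the binary $\epsilon$-stable embedding property \cite[Thm.~3]{LGTS20}.
\end{itemize}
We rely on two classical facts, whose short proofs are recalled in the appendices. The lower bound of \cite{LGTS20} is a separate result, which we do not revisit.

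\subsection{Notation}

The unit sphere of $\bbR^n$ is $\calS^{n-1}$, and $B_2^k(r)$ is the closed ball of radius $r$ about the origin of $\bbR^k$. Lipschitz constants refer to Euclidean distances, and logarithms are natural. Throughout, $\bA\in\bbR^{m\times n}$ has i.i.d.~$\mathcal N(0,1)$ entries and rows $\ba_1,\dots,\ba_m$. We call $\Phi(\bx):=\sign(\bA\bx)\in\{-1,1\}^m$ the {\em sign pattern} of $\bx$, where $\sign(0)=1$.

For unit vectors $\bx$ and $\bs$, let $\dA(\bx,\bs):=\dHam(\Phi(\bx),\Phi(\bs))$ be the fraction of coordinates in which their patterns differ, and let $\dS(\bx,\bs):=\frac1\pi\arccos\langle\bx,\bs\rangle$. Then
\begin{equation}
\bbE\,\dA(\bx,\bs)=\dS(\bx,\bs),\qquad \tfrac1\pi\|\bx-\bs\|_2\le\dS(\bx,\bs)\le\tfrac12\|\bx-\bs\|_2. \label{eq:basic}
\end{equation}
The identity holds because the projection of $\ba_i$ onto a plane containing $\bx$ and $\bs$ has a uniform direction. The inequalities follow from $\|\bx-\bs\|_2=2\sin\big(\frac\pi2\dS(\bx,\bs)\big)$.

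For a compact set $K\subseteq\calS^{n-1}$, we write $N_m(K):=\bbE\,|\Phi(K)|$ for its expected number of sign patterns under $m$ measurements.\footnote{There are no measurability issues below: Each event asserting the existence of a point or a pair of points is a projection of a $\sigma$-compact set, and hence is Borel.}

\section{Noiseless Measurements}\label{sec:noiseless}

We fix $L,r>0$ and an $L$-Lipschitz map $G:B_2^k(r)\to\calS^{n-1}$, and denote its range by $K:=G(B_2^k(r))$.

\subsection{Upper Bound}

The following is \cite[Thm.~1]{LGTS20} with explicit constants.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $m\ge\frac{128k}{\epsilon}\log\frac{2048Lr}{\epsilon^2}$. With probability at least $1-e^{-\epsilon m/128}$, every pair $\bx,\bs\in K$ satisfies
\begin{equation}
\|\bx-\bs\|_2>\epsilon\quad\Longrightarrow\quad\dHam(\Phi(\bx),\Phi(\bs))\ge\frac{\epsilon}{16}.
\end{equation}
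\end{theorem}

On this event, any point of $K$ that reproduces the observed signs is within distance $\epsilon$ of the true signal. We derive Theorem~\ref{thm:main} from a two-sided estimate.

\begin{theorem}\label{thm:two}
Let $\alpha,\tau\in(0,1)$ and $m\ge\frac{4k}{\alpha\tau}\log\frac{16(1+2Lr)}{\alpha\tau}$. With probability at least $1-e^{-\alpha\tau m/4}$,
\begin{equation}
|\dA(\bx,\bs)-\dS(\bx,\bs)|\le\alpha\big(\dA(\bx,\bs)+\dS(\bx,\bs)\big)+\tau\qquad\text{for all }\bx,\bs\in K. \label{eq:two}
\end{equation}
\end{theorem}

\begin{remark}
The proofs in \cite{LGTS20} take $Lr$ to exceed a large constant, so that numerical factors inside logarithms can be dropped. The condition in Theorem~\ref{thm:main} has their form $m=\Omega\big(\frac k\epsilon\log\frac{Lr}{\epsilon^2}\big)$ as soon as $Lr/\epsilon^2\ge2$.
\end{remark}

\subsection{Auxiliary Results}

We first state the two classical facts. We then use them to count the sign patterns of $K$ (Lemma~\ref{lem:count}), and show that this count controls the probability that \eqref{eq:two} fails (Lemma~\ref{lem:sym}).

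\begin{lemma}[Slepian \cite{Sle62}]\label{lem:slepian}
Let $X$ and $Y$ be continuous centered Gaussian processes with unit variances on a nonempty compact metric space $T$. If $\bbE(X(\bu)-X(\bv))^2\le\bbE(Y(\bu)-Y(\bv))^2$ for all $\bu,\bv\in T$, then $\bbP(\max_T X\ge0)\le\bbP(\max_T Y\ge0)$.
\end{lemma}

\begin{lemma}[Wendel \cite{Wen62}]\label{lem:wendel}
If $m\ge k$ and $\bg_1,\dots,\bg_m$ are independent standard Gaussian vectors in $\bbR^{k+1}$, then
\begin{equation}
2^m\,\bbP\big(\exists\,\bu\in\calS^k:\ \langle\bg_i,\bu\rangle\ge0\text{ for all }i\big)\le2\sum_{j=0}^k\binom{m-1}{j}\le2\Big(\frac{em}{k}\Big)^k. \label{eq:wendel}
\end{equation}
\end{lemma}

\begin{lemma}[Number of sign patterns]\label{lem:count}
For $m\ge k$, we have $N_m(K)\le2(1+2Lr)^k\big(\frac{em}{k}\big)^k$.
\end{lemma}

\begin{proof}
A maximal $\frac1L$-separated subset of $B_2^k(r)$ has at most $(1+2Lr)^k$ points, by comparing volumes, and the balls of radius $\frac1L$ about these points cover $B_2^k(r)$. For one such point $\bz$, define
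\begin{equation}
f(\bu):=G\big(\bz+\tfrac1L(u_1,\dots,u_k)\big)
\end{equation}
on the compact set $T$ of those $\bu\in\calS^k$ for which the argument of $G$ lies in $B_2^k(r)$. The map $f$ is $1$-Lipschitz, and the sets $f(T)$ cover $K$ as $\bz$ varies. It thus suffices to show that $N_m(f(T))\le2(em/k)^k$.

Take $\bg_1,\dots,\bg_m$ as in Lemma~\ref{lem:wendel}, independent of $\bA$, and set
\begin{equation}
X_i(\bu):=\langle\ba_i,f(\bu)\rangle,\qquad Y_i(\bu):=\langle\bg_i,\bu\rangle.
\end{equation}
These processes satisfy the hypotheses of Lemma~\ref{lem:slepian}, since $f(\bu)$ and $\bu$ are unit vectors and $\|f(\bu)-f(\bv)\|_2\le\|\bu-\bv\|_2$. Negating rows of $\bA$ does not change its law, so summing over the $2^m$ possible patterns gives
\begin{equation}
N_m(f(T))\le2^m\,\bbP\big(\exists\,\bu\in T:\ X_i(\bu)\ge0\text{ for all }i\big). \label{eq:orthant}
\end{equation}

Now replace $X_i$ by $Y_i$ in \eqref{eq:orthant}, for $i=1,\dots,m$ in turn. No replacement decreases the probability. Indeed, condition on the other $m-1$ processes present at that step, and let $T'\subseteq T$ be the compact set on which they are all nonnegative. If $T'$ is empty, the conditional probability stays zero. Otherwise it changes from $\bbP(\max_{T'}X_i\ge0)$ to $\bbP(\max_{T'}Y_i\ge0)$, and Lemma~\ref{lem:slepian} applies. After the last replacement, enlarge $T$ to $\calS^k$ and apply Lemma~\ref{lem:wendel}.
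\end{proof}

\begin{remark}\label{rem:vc}
Averaging over $\bA$ is essential. An arbitrarily short curve in $\calS^{n-1}$ near $(0,\dots,0,1)$ can realize all $2^{n-1}$ choices of signs in its first $n-1$ coordinates. Thus, even for $k=1$, neither the VC dimension nor the worst-case number of patterns gives a useful bound that is free of $n$.
\end{remark}

\begin{lemma}[Symmetrization]\label{lem:sym}
For $\alpha,\tau>0$, the probability that \eqref{eq:two} fails is at most $2N_{2m}(K)\,e^{-\alpha\tau m}$.
\end{lemma}

\begin{proof}
Omitting the arguments $(\bx,\bs)$ of the distances, define for $\lambda\in\bbR$
\begin{equation}
Z_\lambda:=\sup_{\bx,\bs\in K}\exp\big(\lambda m(\dS-\dA)-\lambda^2m(\dS+\dA)\big).
\end{equation}
If \eqref{eq:two} fails, then $Z_\alpha$ or $Z_{-\alpha}$ exceeds $e^{\alpha\tau m}$. By Markov's inequality, it suffices to prove that $\bbE Z_\lambda\le N_{2m}(K)$.

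Let $\bA'$ be an independent copy of $\bA$. Let $b_i\in\{0,1\}$ indicate whether the $i$-th row of $\bA$ gives $\bx$ and $\bs$ different signs, and define $b_i'$ likewise from $\bA'$. Then $m\dA=\sum_ib_i$, and $m\dS=\bbE\sum_ib_i'$ by \eqref{eq:basic}. Jensen's inequality with respect to $\bA'$ gives
\begin{equation}
\bbE Z_\lambda\le\bbE\max_{\bx,\bs\in K}W_{\bx,\bs}(\sigma),\qquad
W_{\bx,\bs}(\sigma):=\prod_{i=1}^me^{\lambda\sigma_i(b_i'-b_i)-\lambda^2(b_i'+b_i)}, \label{eq:W}
\end{equation}
for $\sigma=(1,\dots,1)$. Exchanging the $i$-th rows of $\bA$ and $\bA'$ preserves their joint law and has the effect of negating $\sigma_i$. Hence \eqref{eq:W} also holds with $\sigma$ uniform on $\{-1,1\}^m$ and independent of the matrices.

Fix $\bA$ and $\bA'$, and let $N$ be the number of sign patterns that their $2m$ rows produce on $K$. The function $W_{\bx,\bs}$ is determined by the patterns of $\bx$ and $\bs$, so there are at most $N^2$ distinct such functions $W$. Since $\cosh t\le e^{t^2/2}$ and $(b_i'-b_i)^2\le b_i'+b_i$, each satisfies
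\begin{equation}
\bbE_\sigma W^2=\prod_{i=1}^m\cosh\big(2\lambda(b_i'-b_i)\big)\,e^{-2\lambda^2(b_i'+b_i)}\le1.
\end{equation}
Therefore $\bbE_\sigma\max_WW\le\big(\sum_W\bbE_\sigma W^2\big)^{1/2}\le N$. Averaging over the matrices gives $\bbE Z_\lambda\le\bbE N=N_{2m}(K)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:two}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\beta=\alpha\tau$, and note that $m\ge k$. By Lemmas~\ref{lem:count} and~\ref{lem:sym}, the failure probability is at most
\begin{equation}
4(1+2Lr)^k\Big(\frac{2em}{k}\Big)^ke^{-\beta m}
\le\Big(\frac{16(1+2Lr)}{\beta}\Big)^ke^{-\beta m/2}
\le e^{-\beta m/4},
\end{equation}
where the first step uses $4\le4^k$ and $ey\le e^y$ with $y=\frac{\beta m}{2k}$, and the second uses the assumption on $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The diameter of $K$ is at most $2Lr$, so there is nothing to prove unless $2Lr>\epsilon$. In that case $1+2Lr\le4Lr/\epsilon$, so Theorem~\ref{thm:two} applies with $\alpha=\frac12$ and $\tau=\frac{\epsilon}{16}$. Rearranging \eqref{eq:two}, we find that with probability at least $1-e^{-\epsilon m/128}$,
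\begin{equation}
\frac13\Big(\dS(\bx,\bs)-\frac\epsilon8\Big)\le\dA(\bx,\bs)\le3\,\dS(\bx,\bs)+\frac\epsilon8\qquad\text{for all }\bx,\bs\in K. \label{eq:local}
\end{equation}
If $\|\bx-\bs\|_2>\epsilon$, then $\dS(\bx,\bs)>\frac\epsilon\pi>\frac{5\epsilon}{16}$ by \eqref{eq:basic}, and hence $\dA(\bx,\bs)\ge\frac{\epsilon}{16}$.
\end{proof}

\section{Binary Embeddings and Noisy Measurements}\label{sec:embed}

The other two embedding results of \cite{LGTS20} are special cases of Theorem~\ref{thm:two}.

\begin{corollary}[Nearby signals]\label{cor:near}
Let $\epsilon\in(0,1)$ and $m\ge\frac{128k}{\epsilon}\log\frac{512(1+2Lr)}{\epsilon}$. With probability at least $1-e^{-\epsilon m/128}$, all $\bx,\bs\in K$ with $\|\bx-\bs\|_2\le\epsilon$ satisfy $\dHam(\Phi(\bx),\Phi(\bs))\le2\epsilon$.
\end{corollary}

\begin{proof}
The choice $\alpha=\frac12$, $\tau=\frac\epsilon{16}$ again gives \eqref{eq:local}, and $\dS(\bx,\bs)\le\frac\epsilon2$ by \eqref{eq:basic}.
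\end{proof}

\begin{corollary}[Binary $\epsilon$-stable embedding]\label{cor:bese}
Let $\epsilon\in(0,1)$ and $m\ge\frac{32k}{\epsilon^2}\log\frac{128(1+2Lr)}{\epsilon^2}$. With probability at least $1-e^{-\epsilon^2m/32}$, all $\bx,\bs\in K$ satisfy $|\dHam(\Phi(\bx),\Phi(\bs))-\dS(\bx,\bs)|\le\epsilon$.
\end{corollary}

\begin{proof}
Take $\alpha=\frac\epsilon4$ and $\tau=\frac\epsilon2$, and use $\dA+\dS\le2$.
\end{proof}

For $Lr\ge2$, these sample sizes are $O\big(\frac k\epsilon\log\frac{Lr}{\epsilon^2}\big)$ and $O\big(\frac k{\epsilon^2}\log\frac{Lr}{\epsilon}\big)$, matching \cite[Cor.~2]{LGTS20} and \cite[Thm.~3]{LGTS20} respectively.

Robustness to noise follows as in \cite{JLBB13,LGTS20}. Let $\bx,\hat\bx\in K$, and suppose that the observed bits are within normalized Hamming distance $\tau_1$ of $\Phi(\bx)$ and $\tau_2$ of $\Phi(\hat\bx)$. Then $\dA(\bx,\hat\bx)\le\tau_1+\tau_2$, so on the event of Corollary~\ref{cor:bese} we have $\dS(\bx,\hat\bx)\le\tau_1+\tau_2+\epsilon$. With the smaller sample size of Corollary~\ref{cor:near}, \eqref{eq:local} still gives $\dS(\bx,\hat\bx)\le3(\tau_1+\tau_2)+\frac\epsilon8$.

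\section{Conclusion}

The separation and embedding theorems of \cite{LGTS20} follow from one fact: On average, a Lipschitz generative model produces no more sign patterns than $(1+2Lr)^k$ spheres of dimension $k$. The comparison behind this fact uses both the Gaussian law of the measurements and the Euclidean latent space. For signal sets known only through their covering numbers and widths, net arguments such as that of \cite{OR15} remain the more general tool.

\appendices

\section{Proof of Lemma~\ref{lem:slepian} (Slepian's Lemma)}

We recall the standard interpolation argument. Take $X$ and $Y$ independent, and first let $T$ be finite. Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,t]$ and to $0$ on $[t+\eta,\infty)$. Set $F(w)=\prod_{\bu\in T}\varphi(w_{\bu})$ and $V_\theta=\sqrt\theta\,X+\sqrt{1-\theta}\,Y$. Gaussian integration by parts gives, for $0<\theta<1$,
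\begin{equation}
\frac{\mathrm d}{\mathrm d\theta}\bbE F(V_\theta)=\frac12\sum_{\bu,\bv\in T}\big(\bbE[X(\bu)X(\bv)]-\bbE[Y(\bu)Y(\bv)]\big)\,\bbE\,\partial_{\bu}\partial_{\bv}F(V_\theta).
\end{equation}
The diagonal terms vanish because the variances agree. In every other term, the first factor is nonnegative by hypothesis, and the second because $\varphi\ge0$ and $\varphi'\le0$. Thus $\bbE F(X)\ge\bbE F(Y)$, and letting $\eta\downarrow0$ gives $\bbP(\max_TX\le t)\ge\bbP(\max_TY\le t)$. This extends to compact $T$ by exhausting a countable dense subset. Finally, let $t\uparrow0$ and take complements.

\section{Proof of Lemma~\ref{lem:wendel} (Wendel's Bound)}

We recall Wendel's argument, which rests on Schl\"afli's count of regions. Almost surely, any $k+1$ or fewer of the $\bg_i$ are linearly independent. If a unit vector $\bu$ has $\langle\bg_i,\bu\rangle\ge0$ for all $i$, then the $\bg_i$ orthogonal to $\bu$ number at most $k$ and are linearly independent, so a small perturbation of $\bu$ makes all the inequalities strict. By sign symmetry, the left side of \eqref{eq:wendel} is therefore the expected number of open regions cut out by the hyperplanes $\bg_i^\perp$.

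Let $R(m,d)$ be the largest number of regions cut out by $m$ hyperplanes through the origin of $\bbR^d$. Then $R(1,d)=R(m,1)=2$. Each region split by the last hyperplane corresponds to a region that the others cut out within that hyperplane, so $R(m,d)\le R(m-1,d)+R(m-1,d-1)$. Pascal's rule and induction give $R(m,k+1)\le2\sum_{j=0}^k\binom{m-1}{j}$. The last inequality in \eqref{eq:wendel} follows from $(k/m)^k\sum_{j=0}^k\binom mj\le(1+k/m)^m\le e^k$.

\end{document}
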